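# Real vs. Complex vs. Joint Recovery of Random Sparse Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a real measurement matrix, $\ell_1$-minimization is known to have the same worst-case behavior on real, complex, and jointly sparse vectors. We compare these settings on average, for signals with independent symmetric rows and for arbitrary matrices. Along any sequence of real or complex $m\times N$ matrices with $m/N\to\delta\in(0,1)$, the critical densities $p_n$ for the joint recovery of $n$ Gaussian channels satisfy $p_1\le p_2\le\cdots\le1-\sqrt{1-\delta}$. No symmetric distribution of the rows has a critical density below $p_1$, and Gaussian matrices attain the upper bound as $n\to\infty$. For real matrices, we also treat vanishing densities: if real vectors of density $q$ are lost with probability $\eta$, then complex vectors of density $(1-\varepsilon)q$ are lost with probability at most $\eta/\varepsilon$. At density $q/2$, the bound $\eta$ holds for any number of channels, and the factor $1/2$ is optimal.

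Pour une matrice de mesure réelle, la minimisation $\ell_1$ a le même comportement dans le pire des cas sur les vecteurs parcimonieux réels, complexes ou à support commun. Nous comparons ces cadres en moyenne, pour des signaux à lignes indépendantes et symétriques et pour des matrices quelconques. Lorsque $m/N\to\delta\in(0,1)$, les densités critiques pour $n$ canaux gaussiens vérifient $p_1\le p_2\le\cdots\le1-\sqrt{1-\delta}$, et cette borne est optimale. Pour les matrices réelles, nous donnons aussi des comparaisons valables à toute densité.

The subject of this note is the reconstruction of a matrix $X\in\mathbb K^{N\times n}$, few of whose rows $\mathbf x_1,\dots,\mathbf x_N$ are nonzero, from the data $AX$. Here $A\in\mathbb K^{m\times N}$, the field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and the columns of $X$ are called *channels*. The standard decoder is

$$(\mathrm P_{1,2})\qquad\text{minimize }\ \|Z\|_{1,2}:=\sum_{j=1}^N\|\mathbf z_j\|_2\quad\text{subject to }AZ=AX.$$

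We say that $X$ is *recovered* if it is the unique solution, and *lost* otherwise. The case $n=1$ is $\ell_1$-minimization. The case $\mathbb K=\mathbb R$, $n=2$ is $\ell_1$-minimization for a complex vector measured by a real matrix.

For a real matrix, Foucart and Gribonval [8] proved that all complex vectors supported on a set $S$ are recovered as soon as all real ones are. Lai and Liu [10] extended this to every $n$. Extra channels thus change nothing in the worst case, and they are decoded jointly in the hope that they help for typical signals. This hope has been confirmed under coherence or conditioning hypotheses [7, 9] and for Gaussian matrices [13]. On the other hand, some signals are recovered channel by channel but lost by $(\mathrm P_{1,2})$, see [2]. We determine, for all matrices at once, how much extra channels can hurt and how far they can take the decoder.

We call $X$ a *random signal of density $p$* if its rows are independent, each is nonzero with probability $p$, and the law of each is invariant under multiplication by the scalars of modulus one in $\mathbb K$. For a real matrix and a complex vector, this only requires random signs, the phases being otherwise arbitrary. The signal is *isotropic* if its nonzero rows have uniformly distributed directions, as with independent standard Gaussian channels. We write $F(X)$ for the probability that $X$ is lost, and $F_n(p)$ for its value on isotropic signals. Along a sequence of matrices with $N\to\infty$ and $m/N\to\delta\in(0,1)$, the critical density is $p_n:=\sup\{p:F_n(p)\to0\}$. For random matrices, the probabilities are also averaged over $A$.

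We are going to prove that

$$p_1\le p_2\le p_3\le\cdots\le1-\sqrt{1-\delta}.\tag{1}$$

The monotonicity comes from Theorem 1, which also shows that every random signal of fixed density below $p_1$ is recovered with probability tending to one. Single-channel phase transitions, such as those of [1, 6, 18], therefore give guarantees for any number of channels at the same threshold. The last inequality in (1) and its optimality come from Theorem 4. Theorems 2 and 3 concern real matrices and densities that may tend to zero. In that regime, a bounded number of channels with identically distributed rows still costs nothing asymptotically, whereas an unbounded number can cost exactly a factor two.

We start with three elementary facts. First,

$$\text{recovery is preserved when the rows are multiplied by nonnegative numbers.}\tag{2}$$

Indeed, by homogeneity we may take the factors in $[0,1]$. If the resulting matrix $X'$ had a feasible competitor $Z'\ne X'$ of no larger norm, then $Z'+X-X'$ would be such a competitor for $X$. Hence recovery depends only on the directions of the rows, and $F_n$ is well defined and nondecreasing.

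Second, put

$$d(\mathbf x,\mathbf u):=\lim_{t\downarrow0}\frac{\|\mathbf x\|_2-\|\mathbf x-t\mathbf u\|_2}{t}=\begin{cases}\operatorname{Re}\langle\mathbf x,\mathbf u\rangle/\|\mathbf x\|_2,&\mathbf x\ne0,\\-\|\mathbf u\|_2,&\mathbf x=0,\end{cases}$$

and $D(X,U):=\sum_jd(\mathbf x_j,\mathbf u_j)$. With $U$ ranging over the nonzero solutions of $AU=0$, convexity gives

$$D(X,U)>0\text{ for some }U\ \Longrightarrow\ X\text{ is lost}\ \Longrightarrow\ D(X,U)\ge0\text{ for some }U.\tag{3}$$

For $\mathbb K=\mathbb R$ and $n=1$, the norm is piecewise linear, so the second implication is an equivalence.

Third, we use averaging over projections, which underlies both Cauchy's formula in [8] and the argument of [10]. Let $G\in\mathbb K^{n\times k}$ be uniformly distributed among the matrices with orthonormal columns. There is a constant $c>0$, depending only on $\mathbb K$, $n$, and $k$, such that

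$$\mathbb E\|\mathbf uG\|_2=c\|\mathbf u\|_2,\qquad\mathbb E\,d(\mathbf xG,\mathbf uG)=c\,d(\mathbf x,\mathbf u),\qquad\mathbb E\|\mathbf uG\|_2^2\le\frac\pi2c^2\|\mathbf u\|_2^2.\tag{4}$$

The first identity follows from rotation invariance, and the second is its directional derivative. For the inequality, take $\|\mathbf u\|_2=1$. Multiplying $\|\mathbf uG\|_2$ by the norm of an independent Gaussian vector of $\mathbb K^n$ can only increase the ratio of the second moment to the squared mean. The product is distributed as the norm of a Gaussian vector of $\mathbb K^k$, for which this ratio is at most $\pi/2$.

We also use concentration on products of spheres [11]. For $n\ge2$, a function on a product of unit spheres of $\mathbb K^n$ that is $1$-Lipschitz for the Frobenius norm exceeds its median by $t$ with probability at most $C_1e^{-c_1nt^2}$, where $C_1,c_1>0$ are absolute constants.

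The next lemma trades one adversarial sign for two random ones. Candès, Li, Ma, and Wright [3, Theorem 2.3] made such a trade for signs fixed in advance. We need signs chosen after everything else has been revealed, and we obtain them by the coordinatewise comparison method of McDiarmid [12].

**Lemma.** Fix unit vectors $\mathbf v_1,\dots,\mathbf v_N\in\mathbb K^k$. Call a word $w\in\{0,1,-1,*\}^N$ *bad* if its stars can be replaced by signs so that the matrix with rows $w_j\mathbf v_j$ is lost. Let $P(a,b)$ be the probability that $w$ is bad when its letters are independent and equal to $1,-1,*$ with probabilities $a/2,a/2,b$. If $a+2b\le1$, then $P(a,b)\le P(a+2b,0)$.

*Proof.* We pass from the first law to the second one letter at a time. Fix all letters but one, and let $f$ be the indicator of badness as a function of the remaining letter. We have $f(*)=\max\{f(1),f(-1)\}$ by definition, and $f(0)\le\min\{f(1),f(-1)\}$ by (2). Changing the law of this letter increases the mean of $f$ by $b\,[f(1)+f(-1)-f(*)-f(0)]\ge0$. □

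We can now compare different numbers of channels. In part (c) below, the decay is exponential in $n$, as in the bound $Ne^{-cn}$ of Eldar and Rauhut [7]. Here there is no factor $N$, and single-channel recovery replaces their condition on the pseudo-inverse of $A_S$.

**Theorem 1.** Let $A\in\mathbb K^{m\times N}$, let $0<p<q\le1$, and put $\tau:=q-p$.

(a) Every random signal $X$ of density $p$, with any number of channels, satisfies $F(X)\le80\,\tau^{-2}F_1(q)$.

(b) For $n\ge k\ge1$, we have $F_n(p)\le80\,k\,\tau^{-2}F_k(q)$.

(c) Let $X$ be isotropic, with $n$ channels and density $p$. Outside a family of supports of total probability at most $160\,\tau^{-2}F_1(q)$, the conditional probability that $X$ is lost, given its support, is at most $C_0e^{-c_0\tau^2n}$, where $C_0,c_0>0$ are absolute constants.

*Proof.* We may assume $\ker A\ne\{0\}$. In (a) and (c) we set $k=1$, and in (b) we take $X$ isotropic. Let $r:=\tau/2$. Independently of $X$ and of each other, draw the matrix $G$ of (4), a set $J$ containing each index independently with probability $r$, and uniform unit vectors $\mathbf v_1,\dots,\mathbf v_N\in\mathbb K^k$. Consider the matrices $Y$ with rows

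$$\mathbf y_j=\mathbf x_jG\quad(j\notin J),\qquad\mathbf y_j=\pm\mathbf v_j\quad(j\in J),$$

and let $E$ be the event that $Y$ is lost for some choice of the signs.

For almost every $G$, the signal $XG$ is isotropic of density $p$. The directions of the rows of $Y$ can therefore be generated from independent uniform unit vectors and an independent word with parameters $a=(1-r)p$ and $b=r$. Applying the lemma conditionally on these vectors, we get

$$\mathbb P(E)\le F_k\big((1-r)p+2r\big)\le F_k(q).\tag{5}$$

We now bound $\mathbb P(E)$ from below. Let $\beta:=\mathbb E|\operatorname{Re}\langle\mathbf v_1,\mathbf e\rangle|$ for a unit vector $\mathbf e$. The real dimension of $\mathbb K^k$ is at most $2k$, so the moment inequality in (4), applied to a real one-dimensional projection, gives $\beta^2\ge1/(\pi k)$. Define

$$M(X):=\max\{D(X,U):AU=0,\ \|U\|_{1,2}=1\}.$$

Fix a realization of $X$ with $M(X)\ge-r\beta/2$, together with a maximizer $U$. For $j\in J$, choose the sign of $\mathbf y_j$ so that $d(\mathbf y_j,\mathbf u_jG)=|\operatorname{Re}\langle\mathbf v_j,\mathbf u_jG\rangle|$, and put $W:=D(Y,UG)$. Taking expectations over $G$, $J$, and the $\mathbf v_j$, we obtain from (4)

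$$\mathbb EW=c\,\big[(1-r)D(X,U)+r\beta\big]\ge\frac{cr\beta}2.$$

Since $|W|\le\sum_j\|\mathbf u_jG\|_2$, Minkowski's inequality and (4) give $\mathbb EW^2\le\pi c^2/2$. By the Cauchy–Schwarz inequality,

$$\mathbb P(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac{r^2\beta^2}{2\pi}\ge\frac{\tau^2}{80k}.$$

As $AUG=0$, the event $W>0$ implies $E$ by (3). Integrating over $X$ and using (5), we find

$$\mathbb P\big(M(X)\ge-r\beta/2\big)\le80\,k\,\tau^{-2}F_k(q).\tag{6}$$

A lost signal has $M(X)\ge0$, so (a) and (b) follow.

For (c), note that $r\beta/2\ge\tau/8$ when $k=1$. By (6), the supports given which $M(X)\ge-\tau/8$ has conditional probability above $1/2$ have total probability at most $160\,\tau^{-2}F_1(q)$. Given any other support, $M(X)$ has a median at most $-\tau/8$. Moreover, $M(X)$ is a $1$-Lipschitz function of the directions of the nonzero rows, because $\|U\|_F\le\|U\|_{1,2}$. Concentration gives the claim for $n\ge2$, and the case $n=1$ is absorbed in $C_0$. □

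Theorem 1 is informative only when $F_1(q)$ is small compared with $q^2$. For real matrices, the next theorem removes this restriction. Its constants depend neither on the size of the matrix nor on the density.

**Theorem 2.** Let $A\in\mathbb R^{m\times N}$, $0<q\le1$, and $0<\varepsilon<1$. Let $X\in\mathbb R^{N\times n}$ be a random signal of density $p=(1-\varepsilon)q$.

(a) If $n=2$, that is, for complex vectors, then $F(X)\le F_1(q)/\varepsilon$.

(b) If $n\ge2$ and the rows are identically distributed, then $F(X)\le C(n)\,\varepsilon^{1-n}F_1(q)$, where $C(n)$ depends only on $n$.

(c) If $\varepsilon=1/2$, then with probability at least $1-F_1(q)$, every signal with the same support as $X$, with any number of channels, is recovered.

*Proof.* Suppose that a signal $X$ is lost, and take $U\ne0$ with $AU=0$ and $D(X,U)\ge0$. For a uniform unit vector $\boldsymbol\xi\in\mathbb R^n$, (4) gives $\mathbb E\,D(X\boldsymbol\xi,U\boldsymbol\xi)\ge0$, while $U\boldsymbol\xi\ne0$ almost surely. By the real single-channel case of (3),

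$$X\text{ is lost}\ \Longrightarrow\ X\boldsymbol\xi\text{ is lost for a set of }\boldsymbol\xi\text{ of positive measure.}\tag{7}$$

The lemma with $k=1$, $a=0$, and $b=q/2$ shows that all real vectors on the support of $X$ are recovered with probability at least $1-F_1(q)$. Together with (7), this proves (c).

For (a) and (b), symmetry and (2) allow us to write $\mathbf x_j=\sigma_j\mathbf w_j$, where the $\mathbf w_j$ are unit vectors, each $\sigma_j$ equals $1,-1,0$ with probabilities $p/2,p/2,1-p$, and all these variables are independent. By (7), it suffices to bound the probability of the following event $\mathcal E$: for some $\boldsymbol\xi$ orthogonal to none of the $\mathbf w_j$, the vector $(\sigma_j\operatorname{sgn}\langle\mathbf w_j,\boldsymbol\xi\rangle)_j$ is lost.

To prove (a), we count pivotal sign changes, as is done in dynamical percolation [16]. Condition on the $\mathbf w_j$. After changing some of their signs, we may assume that $\langle\mathbf w_j,\boldsymbol\xi_0\rangle>0$ for some $\boldsymbol\xi_0$ and all $j$. When $\boldsymbol\xi$ makes a half-turn from $\boldsymbol\xi_0$, each $\langle\mathbf w_j,\boldsymbol\xi\rangle$ changes sign exactly once. Number the indices in the order of these changes, breaking ties arbitrarily, and let $\boldsymbol\sigma^i$ be $\boldsymbol\sigma$ with its first $i$ entries negated. Then $\mathcal E$ implies that one of $\boldsymbol\sigma^0,\dots,\boldsymbol\sigma^N$ is lost.

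Let $H(t)$ be the probability of this last event when $\boldsymbol\sigma$ has density $t$. It is nondecreasing by (2). Each $\boldsymbol\sigma^i$ has the law of $\boldsymbol\sigma$. Moreover, if $\boldsymbol\sigma^{i-1}$ is recovered, then so is $\boldsymbol\sigma^i$ with its $i$th entry set to zero. Considering the first lost vector in the list, we obtain

$$H(t)\le F_1(t)+\sum_{i=1}^N\mathbb P\big(\boldsymbol\sigma\text{ is lost and }\boldsymbol\sigma-\sigma_i\mathbf e_i\text{ is recovered}\big).$$

Let $f_i$ be the indicator of loss as a function of $\sigma_i$, the other entries being fixed. The last sum equals

$$t\sum_{i=1}^N\mathbb E\Big[\frac{f_i(1)+f_i(-1)}2-f_i(0)\Big]=tF_1'(t),$$

by the product rule; this is the Margulis–Russo formula. Hence $H(t)\le(tF_1(t))'$. Integrating over $[p,q]$ yields $(q-p)H(p)\le qF_1(q)$, which is (a).

To prove (b), let $\mu$ be the common law of the $\mathbf w_j$. For fixed $\boldsymbol\sigma$, the event $\mathcal E$ is an open condition on $(\mathbf w_1,\dots,\mathbf w_N)$, so $\mathbb P(\mathcal E)$ is lower semicontinuous under weak convergence of $\mu$. We may therefore assume that $\mu$ is uniform on $L\ge1/\varepsilon$ pairwise nonparallel vectors, none parallel to $\mathbf e_n$. Writing $\boldsymbol\xi=(\boldsymbol\xi',1)$, we associate with these vectors the $L$ distinct affine hyperplanes $\{\boldsymbol\xi'\in\mathbb R^{n-1}:\langle\mathbf w,\boldsymbol\xi\rangle=0\}$.

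The cutting theorem of Chazelle and Friedman [4] states that $\mathbb R^{n-1}$ can be covered by at most $C(n)\varepsilon^{1-n}$ convex polyhedra, the interior of each meeting at most $\varepsilon L$ of the hyperplanes. The vectors $\boldsymbol\xi$ witnessing $\mathcal E$ form an open symmetric cone. Thus, if $\mathcal E$ occurs, it has a witness with $\boldsymbol\xi'$ in one of these interiors.

Fix one interior and define a word as follows. Its $j$th letter is $0$ if $\sigma_j=0$. It is $*$ if $\sigma_j\ne0$ and the hyperplane of $\mathbf w_j$ meets the interior. Otherwise, it is the constant value of $\sigma_j\operatorname{sgn}\langle\mathbf w_j,\boldsymbol\xi\rangle$ there. The letters are independent, with parameters $b\le\varepsilon p$ and $a=p-b$, and a witness in this interior makes the word bad. By the lemma, this has probability at most $F_1((1+\varepsilon)p)\le F_1(q)$. Summing over the polyhedra gives (b). □

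Implication (7) looks wasteful, since it blames the loss of $X$ on a possibly tiny set of projections. Nevertheless, the powers of $\varepsilon$ and the factor $1/2$ in Theorem 2 are optimal, even for Gaussian channels. In part (b) below, $n$ separate linear programs all succeed with high probability, while the joint program fails on signals with barely more than half as many nonzero rows.

**Theorem 3.** (a) For $n\ge2$ and $0<\varepsilon\le1/2$, there are a real matrix and a density $q$ such that
$$F_n((1-\varepsilon)q)>4^{-n-1}\varepsilon^{1-n}F_1(q).$$

(b) For $0<\varepsilon<1/2$ and $\eta>0$, there are an integer $n$, a real matrix, and a density $q$ such that
$$nF_1(q)<\eta\qquad\text{and}\qquad F_n((1-\varepsilon)q)>1-\eta.$$

*Proof.* Fix $n,k\ge2$. Let $\Omega$ be the set of $k$-tuples of unit vectors of $\mathbb R^n$ lying in a common open hemisphere. By Wendel's theorem [17], its uniform measure is $\omega:=2^{1-k}\sum_{i<n}\binom{k-1}i$. Let $\Pi(t)$ be the probability that a Poisson variable of mean $t$ is at least $k$. We claim that, for all $\lambda,\zeta>0$, there are a real matrix and a density $q$ with

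$$F_1(q)\le2\Pi(\lambda/2)+\zeta,\qquad F_n((1-\varepsilon)q)\ge\omega\,\Pi((1-\varepsilon)\lambda)-\zeta.\tag{8}$$

The claim implies the theorem. For (a), take $k=\lceil n/\varepsilon\rceil$. As $\lambda\to0$, the ratio of the two main terms in (8) tends to

$$(1-\varepsilon)^k\sum_{i<n}\binom{k-1}i\ge4^{-\varepsilon k}\Big(\frac{k-1}{n-1}\Big)^{n-1}\ge4^{-n-1/2}\varepsilon^{1-n},$$

so it suffices to take $\lambda$ small and then $\zeta$ small. For (b), take $n=k$, so that $\omega=1$, and $\lambda=\alpha k$ with $1/(1-\varepsilon)<\alpha<2$. As $k\to\infty$, the term $\Pi(\lambda/2)$ decays exponentially and $\Pi((1-\varepsilon)\lambda)\to1$. We conclude by taking $\zeta=k^{-2}$.

To prove the claim, associate with each $\theta=(\boldsymbol\theta_1,\dots,\boldsymbol\theta_k)\in\Omega$ the even continuous function

$$g_\theta(\boldsymbol\xi):=\max\Big\{\sum_{i=1}^k\sigma_i\langle\boldsymbol\theta_i,\boldsymbol\xi\rangle:\ \boldsymbol\sigma\in\{0,1,-1\}^k,\ \boldsymbol\sigma\ne\pm(1,\dots,1)\Big\}.$$

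It is at most $\sum_i|\langle\boldsymbol\theta_i,\boldsymbol\xi\rangle|$, with strict inequality on the nonempty open set where all the $\langle\boldsymbol\theta_i,\boldsymbol\xi\rangle$ are positive. Its spherical mean is therefore less than $k\,\mathbb E|\xi_1|$.

The functions $|\langle\mathbf a,\cdot\rangle|$ span a dense subspace of the even continuous functions on the sphere. By the Hahn–Banach theorem, this is equivalent to the injectivity of the cosine transform on even signed measures, see [15, Section 3.5]. We can thus approximate $g_\theta$ strictly from above by a finite sum $\sum_i|\langle\mathbf b_i,\cdot\rangle|-\sum_i|\langle\mathbf a_i,\cdot\rangle|$, with nonzero vectors $\mathbf a_i$ and $\mathbf b_i$, whose mean is still less than $k\,\mathbb E|\xi_1|$. For some $\gamma=\gamma_\theta\in(0,1)$, we then have

$$g_\theta(\boldsymbol\xi)+\sum_i|\langle\mathbf a_i,\boldsymbol\xi\rangle|<(1-\gamma)\sum_i|\langle\mathbf b_i,\boldsymbol\xi\rangle|\quad\text{for all }\boldsymbol\xi\ne0,\tag{9}$$

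$$\sum_i\|\mathbf b_i\|_2<(1-\gamma)\Big(k+\sum_i\|\mathbf a_i\|_2\Big).\tag{10}$$

Relative to $\theta$, say that a row $\mathbf x$ *matches* a vector $\mathbf a$ if $d(\mathbf x,\mathbf a)>(1-\gamma_\theta)\|\mathbf a\|_2$. The tuples matching $\theta$ term by term form an open neighborhood of $\theta$. By inner regularity, there is a finite set $\Omega_0\subset\Omega$ whose neighborhoods together have measure at least $\omega-\zeta/2$.

We now build the matrix. Take $q\le\min_{\theta\in\Omega_0}\gamma_\theta/4$, and disjoint index sets $I_1$ and $I_2$ of sizes $\lceil\lambda/q\rceil$ and $\lceil q^{-2}\rceil$. A *template* $T$ consists of an element $\theta\in\Omega_0$, distinct positions in $I_1$ for its vectors $\boldsymbol\theta_i$, and distinct positions in $I_2$ for its vectors $\mathbf a_i$. For each template and each of its vectors $\mathbf b_i$, add a new block of $L$ indices. Let $U_T$ have the rows $\boldsymbol\theta_i$ and $\mathbf a_i$ at the chosen positions, the row $\mathbf b_i/L$ throughout the corresponding block, and zero rows elsewhere. Let $A$ be any matrix whose null space is spanned by the columns of all the $U_T$.

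Consider a vector $\boldsymbol\sigma$ with entries in $\{0,1,-1\}$. Suppose that it has fewer than $k$ entries of each sign in $I_1$, and at most $2qL$ nonzero entries in each block. Let $\mathbf u=\sum_TU_T\boldsymbol\xi_T$ be a nonzero element of $\ker A$. On $I_1\cup I_2$, we use the bound $d(\sigma_j,u_j)\le\sigma_ju_j$, which is linear in $\mathbf u$. On each block, only one template contributes. This gives

$$D(\boldsymbol\sigma,\mathbf u)\le\sum_T\Big[g_\theta(\boldsymbol\xi_T)+\sum_i|\langle\mathbf a_i,\boldsymbol\xi_T\rangle|-(1-4q)\sum_i|\langle\mathbf b_i,\boldsymbol\xi_T\rangle|\Big]<0$$

by (9), where $\theta$, $\mathbf a_i$, and $\mathbf b_i$ are those of $T$. Hence $\boldsymbol\sigma$ is recovered. The first inequality in (8) follows from the Poisson approximation and the law of large numbers, on taking $q$ small and then $L$ large.

Now let $X$ be isotropic of density $(1-\varepsilon)q$. Suppose that it has at least $k$ nonzero rows in $I_1$, that the first $k$ of them match some $\theta\in\Omega_0$, and that distinct rows in $I_2$ match the corresponding vectors $\mathbf a_i$. For the template $T$ defined by these positions, (10) gives

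$$D(X,U_T)\ge(1-\gamma)\Big(k+\sum_i\|\mathbf a_i\|_2\Big)-\sum_i\|\mathbf b_i\|_2>0,$$

so $X$ is lost. As $q\to0$, the conditions on $I_1$ hold with probability at least $(\omega-\zeta/2)\Pi((1-\varepsilon)\lambda)-o(1)$. The condition on $I_2$ holds with probability tending to one, since $q|I_2|\to\infty$ and only finitely many fixed caps are involved. Neither probability depends on $L$, and the second inequality in (8) follows. □

It remains to see how far extra channels can take the decoder. The curve $\delta=2p-p^2$ is known as the large-block limit for block soft thresholding with Gaussian measurements [5]. We show that it is a barrier for $(\mathrm P_{1,2})$ with any matrix and any number of channels, ordinary $\ell_1$-minimization included.

**Theorem 4.** (a) Let $A\in\mathbb K^{m\times N}$, let $X$ be a random signal of density $p>0$ with any number of channels, and put $s:=pN$. If $m\le(2-p-\varepsilon)s$ for some $\varepsilon>0$, then $X$ is recovered with probability at most $10^4/(\varepsilon^4s)$.

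(b) For real Gaussian matrices with $m/N\to\delta\in(0,1)$, we have $p_n\to1-\sqrt{1-\delta}$ as $n\to\infty$.

*Proof.* Let $S$ be the support of $X$, let $\overline S$ be its complement, and let $\Theta$ be obtained by normalizing the nonzero rows of $X$. Let the $\nu$ columns of $B$ form a basis of $\ker A$.

In (a), put $\kappa:=\varepsilon p/6$. The hypothesis implies $\kappa\le\min\{1/6,p/3\}$ and $\nu/N\ge(1-p)^2+6\kappa$. Let $\Lambda$ be diagonal, with entries $\kappa$ on $S$ and $1$ on $\overline S$, and set

$$R:=B(B^*\Lambda B)^{-1}B^*,\qquad U:=R\Theta,\qquad T:=\operatorname{tr}(\Theta^*R\Theta).$$

Since $\Lambda^{1/2}R\Lambda^{1/2}$ is an orthogonal projection of rank $\nu$, we have $0\preceq R\preceq\kappa^{-1}I$, $R\Lambda R=R$, and $\operatorname{tr}(\Lambda R)=\nu$. Moreover, $AU=0$ and $\sum_{\ell\in\overline S}\|\mathbf u_\ell\|_2^2\le\operatorname{tr}(U^*\Lambda U)=T$. It follows that $D(X,U)\ge T-(|\overline S|T)^{1/2}$. Thus $X$ is lost whenever $T>|\overline S|$.

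We first estimate the mean of $T-|\overline S|$. By symmetry, $\mathbb E[T\mid S]=\sum_{j\in S}R_{jj}$. Let $r_j$ be the entry $R_{jj}$ computed for the support $S\cup\{j\}$; it is independent of the event $j\in S$. For $j\notin S$, the Sherman–Morrison formula gives $R_{jj}=r_j/(1+(1-\kappa)r_j)$. Define

$$\varphi(r):=p\kappa r+\frac{(1-p)r}{1+(1-\kappa)r},\qquad\bar r:=\frac1N\sum_j\mathbb E\,r_j,\qquad r_0:=\frac{1-p}p.$$

The function $\varphi$ is increasing and concave. Taking expectations in $\operatorname{tr}(\Lambda R)=\nu$ and applying Jensen's inequality, we get $\varphi(\bar r)\ge(1-p)^2+6\kappa$. On the other hand,

$$\varphi(r_0)=\kappa(1-p)+\frac{(1-p)^2}{1-\kappa(1-p)}\le(1-p)^2+3\kappa,\qquad\varphi'(r_0)=p\kappa+\frac{(1-p)p^2}{(1-\kappa(1-p))^2}\le2p^2.$$

Concavity yields $\bar r-r_0\ge3\kappa/(2p^2)$, and hence

$$\mathbb E\big(T-|\overline S|\big)=Np(\bar r-r_0)\ge\frac{\varepsilon N}4.\tag{11}$$

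We turn to the variance. Given $S$, the contributions to $T$ of the pairs $i<j$ in $S$ are centered and uncorrelated, by symmetry, and are bounded by $2|R_{ij}|$. Therefore

$$\operatorname{Var}(T\mid S)\le2\sum_{i,j\in S}|R_{ij}|^2\le2|S|/\kappa^2.$$

Removing an index from $S$ subtracts from $R$ a positive semidefinite matrix of rank at most one and norm at most $1/\kappa$. It thus changes $\sum_{j\in S}R_{jj}-|\overline S|$ by at most $2/\kappa+1\le3/\kappa$. By the Efron–Stein inequality, this last quantity has variance at most $9s/\kappa^2$. Altogether, $\operatorname{Var}(T-|\overline S|)\le11s/\kappa^2$. Chebyshev's inequality and (11) now give

$$\mathbb P\big(T\le|\overline S|\big)\le\frac{11s}{\kappa^2}\cdot\frac{16}{\varepsilon^2N^2}=\frac{6336}{\varepsilon^4s}.$$

This proves (a), and with it the last inequality in (1).

For (b), fix $0<p<1-\sqrt{1-\delta}$. Then $p<\delta$ and

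$$\alpha^2:=\frac{p(1-\delta)}{(1-p)(\delta-p)}<1.$$

Let $X$ be isotropic, with $n$ fixed. All limits are in probability as $N\to\infty$. Since $\ker A$ is uniformly distributed, we may take $B$ to be a standard Gaussian $N\times\nu$ matrix, with $\nu=N-m$. Subscripts now select rows. The matrix $B_{\overline S}$ is injective with probability tending to one, and we put

$$Y:=B_{\overline S}\big(B_{\overline S}^\top B_{\overline S}\big)^{-1}B_S^\top\Theta_S.$$

Writing a solution of $AU=0$ as $U=BV$, we see that

$$D(X,U)=\sum_{\ell\in\overline S}\big(\langle\mathbf y_\ell,\mathbf u_\ell\rangle-\|\mathbf u_\ell\|_2\big).\tag{12}$$

For a fixed unit vector $\boldsymbol\xi$, the vector $\mathbf h:=B_S^\top\Theta_S\boldsymbol\xi$ satisfies $\|\mathbf h\|_2^2/(\nu|S|)\to1/n$. Given $S$ and $\mathbf h$, the variable $\|Y\boldsymbol\xi\|_2^2=\mathbf h^\top(B_{\overline S}^\top B_{\overline S})^{-1}\mathbf h$ is distributed as $\|\mathbf h\|_2^2/\chi^2_{|\overline S|-\nu+1}$. By polarization, $Y^\top Y/|\overline S|\to(\alpha^2/n)I$.

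Given $S$, the law of $Y$ is invariant under rotations on the left. Hence $Y$ is distributed as $\Gamma(\Gamma^\top\Gamma)^{-1/2}(Y^\top Y)^{1/2}$, with $\Gamma$ an independent standard Gaussian matrix. The law of large numbers gives

$$\frac1{|\overline S|}\sum_{\ell\in\overline S}\big(\|\mathbf y_\ell\|_2-\alpha\big)^2\to\alpha^2\,\mathbb E\big(\chi_n/\sqrt n-1\big)^2\le\frac2n.\tag{13}$$

The range of $B_{\overline S}$ is a uniformly distributed subspace whose relative dimension stays bounded away from one. By Kashin's theorem [14, Chapter 6], with probability tending to one all its vectors satisfy $\|\mathbf v\|_2\le K|\overline S|^{-1/2}\|\mathbf v\|_1$, where $K$ depends only on $p$ and $\delta$. Apply this to $\mathbf v=U_{\overline S}\boldsymbol\xi$ and average over $\boldsymbol\xi$. By (4) and Minkowski's inequality, we obtain $\|U_{\overline S}\|_F\le K|\overline S|^{-1/2}\|U_{\overline S}\|_{1,2}$.

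Combining this with (12), (13), and the Cauchy–Schwarz inequality, we have, with probability tending to one,

$$D(X,U)\le\big(\alpha+K\sqrt{3/n}-1\big)\|U_{\overline S}\|_{1,2}\quad\text{whenever }AU=0.$$

If $n$ is large enough, the right-hand side is negative for every such $U\ne0$. Then $X$ is recovered by (3), so $p_n\ge p$. □

**Remark.** The inequalities between the $p_n$ in (1) can all be equalities. Take a real matrix with $p_1>1-a$ for some $a\in(0,1)$, such as a Gaussian one, and form its direct sum with a matrix whose null space is spanned by $(a,1/L,\dots,1/L)\in\mathbb R^{L+1}$, where $L\to\infty$. By (3) and the law of large numbers, the second block has critical density $1-a$ for every $n$, and so does the direct sum. We do not know whether a restricted isometry property of order proportional to $N$ forces $p_1<p_2$.

**Remark.** In Theorem 2, identical distribution of the rows is needed only for $n\ge3$, where it makes the letters associated with a cell identically distributed. We do not know whether it can be dropped. Whether Theorem 1 has an analogue for the nonconvex quasinorms considered in [8, 10] is also left open, since recovery then depends on the magnitudes of the rows.
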